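# The Size of Geodesically Convex Regions on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Riemannian Mirror Descent (RMD) for convex objectives require a compact geodesically convex set that contains the iterates and a minimizer. We bound the size of such a set on the Stiefel manifold $\mathrm{St}(n,p)$ with its canonical metric. A convex set can cover half of a sphere, but for $p\ge2$ every proper closed geodesically convex set has Haar measure at most $e^{-cnp}$. We construct one of measure $e^{-O(np\log\log p)}$ on which a Procrustes objective is strongly convex. We also find an obstruction that is absent on the orthogonal group: the closed convex hull of a spectral-norm ball of radius $C/\sqrt{\log\min\{p,n-p\}}$ is the entire manifold. At radius $c/\log p$, the hull stays within twice the radius.

**Keywords:** Riemannian optimization, Mirror descent, Geodesic convexity, Stiefel manifolds, Concentration of measure

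**MSC codes:** 90C30, 53C22, 52A55

## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathrm{St}(n,p)}f(X),\qquad \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},$$
and asks how much of the feasible set a convergence theory based on geodesic convexity can cover.

Zhang and Sra [21] developed such a theory for gradient methods. Jiang, Shi and Tan [7] recently introduced RMD, which includes the curvilinear method of Wen and Yin [19] on the Stiefel manifold. They bound the objective error after $T$ steps by $O(1/T)$ with exact gradients and by $O(T^{-1/3})$ with stochastic gradients. Both bounds assume that $f$ is geodesically convex on a compact geodesically convex set $A$ containing the iterates and a minimizer. As they observe, $A$ cannot be the whole manifold unless $f$ is constant, a fact that goes back to [3, 20]. They therefore interpret $A$ as a neighborhood of a minimizer, and leave its size unspecified.

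Earlier quantitative work on the Stiefel manifold has focused on the injectivity radius. Absil and Mataigne [1] found short geodesics with conjugate endpoints, and Stoye et al. [18] combined curvature bounds with the lengths of geodesic loops. Such estimates produce convex geodesic balls of bounded radius, whose measure is $e^{-\Theta(np\log p)}$ for large $p$. Convex sets can be much larger than these balls. In unitary and orthogonal groups, spectral-norm balls of constant radius are convex in every dimension; see Miglioli [14] and Larotonda [11]. Lytchak and Petrunin [12] studied the shape of convex sets for generic metrics. We know of no earlier bound on the volume of arbitrary convex subsets of the Stiefel manifold.

We make three contributions.

- **A volume bound.** For $p\ge2$, every proper closed geodesically convex set has measure at most $e^{-cnp}$. No choice of objective, mirror map or step size lets the set $A$ in [7] contain a larger fraction of the starting points.
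- **A nearly matching example.** We construct a convex set containing a spectral-norm ball of radius $c/\log p$. It improves the exponent $np\log p$ of geodesic balls to $np\log\log p$.
- **An obstruction to warm starts.** When $p$ and $n-p$ both grow, no proper closed convex set contains a spectral-norm ball of fixed radius. The dimension-free convexity of [11, 14] thus has no Stiefel analogue.

**Outline.** Section 2 collects the geometric tools. Section 3 states the theorems and their consequences for RMD. Section 4 contains the proofs, and Section 5 lists the remaining gaps.

## 2 Notation and Geometric Background

Let $\mathcal M=\mathrm{St}(n,p)$ with $n\ge5$ and $2\le p\le n-1$. The case $p=n-1$ is isometric to $\mathrm{SO}(n)$, so it also covers each component of $\mathrm{St}(n,n)$. We write $\mu$ for the Haar probability measure and $E$ for the first $p$ columns of $I_n$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, and
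$$\mathcal B_\rho=\{X\in\mathcal M:\|X-E\|\le\rho\}.$$

**Definition 1.** As in [7], a set is *geodesically convex* if it contains every minimizing geodesic between any two of its points. A *convex region* is a closed geodesically convex set $A\ne\mathcal M$. The smallest closed geodesically convex set containing $B$ is denoted by $\overline{\mathrm{conv}}\,B$.

The canonical metric $\|V\|_X^2=\|V\|_F^2-\frac12\|X^\top V\|_F^2$ makes $\mathcal M$ a Riemannian quotient of $\mathrm{SO}(n)$, so its sectional curvature is nonnegative. The maps $X\mapsto QXR$ with $Q,R$ orthogonal are isometries. The geodesics are [5]
$$\gamma(t)=e^{t\xi}X,\qquad \xi^\top=-\xi,\qquad (I-XX^\top)\xi(I-XX^\top)=0. \tag{1}$$
The velocity $V=\xi X$ satisfies $\|V\|_X^2=\frac12\|\xi\|_F^2$. Together with (1), this gives
$$\|\xi\|\le\|V\|_X\le\|V\|_F\le\sqrt2\,\|V\|_X,\qquad |\xi b|\le|V^\top b|+|VX^\top b|\quad(b\in\mathbb R^n). \tag{2}$$

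If $\gamma$ minimizes from $X$ to $Y=\gamma(1)$, then its horizontal lift minimizes in $\mathrm{SO}(n)$, so $\|\xi\|\le\pi$. Diagonalizing $\xi$ yields, for $a\in\mathbb R^p$ and $t\in[0,1]$,
$$|(\gamma(t)-X)a|\le|(Y-X)a|,\qquad |Va|\le\tfrac\pi2|(Y-X)a|. \tag{3}$$
In particular, the Riemannian distance satisfies $d(X,Y)\le\frac\pi2\|X-Y\|_F$.

For two generators as in (1) of spectral norm at most $1/4$, the exponential series and (2) give
$$\|(e^\xi-e^{\xi'})X\|\ge\big(\tfrac12-(e^{1/4}-1)\big)\|\xi-\xi'\|.$$
Hence geodesics of length at most $1/4$ minimize. By (3), points with $\|X-Y\|\le1/13$ are joined by a unique minimizing geodesic.

We also use the following standard results.

- **Toponogov's theorem.** If $u,v$ are the initial velocities of minimizing geodesics on $[0,1]$ from $X$, then $d(\mathrm{Exp}_Xu,\mathrm{Exp}_Xv)\le\|u-v\|_X$.
- **Cheeger–Gromoll [4, Theorem 1.10].** If a convex region $A$ has nonempty interior, the distance to $\partial A$ is concave along every geodesic contained in $A$.
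- **Concentration.** Let $F$ be 1-Lipschitz for the Frobenius norm. For Haar measure on $\mathrm U(q)$, we have $\mathbb P(F\ge\mathbb EF+t)\le e^{-qt^2/12}$ [13]. For a Gaussian measure with covariance $s^2I$, the bound is $e^{-t^2/(2s^2)}$.
- **Borsuk–Ulam.** Every odd continuous map $\mathbb S^k\to\mathbb R^k$ has a zero.

## 3 Convex Regions: Bounds and Examples

### 3.1 Volume of Convex Regions

Let $v(n,p)$ be the supremum of $\mu(A)$ over all convex regions $A$.

**Theorem 1 (Volume).** There are absolute constants $c,C>0$ such that
$$e^{-Cnp\log\log(8p)}\le v(n,p)\le e^{-cnp}.$$

**Example 1 (Sphere).** For $p=1$, every cap smaller than a hemisphere is convex. The hypothesis $p\ge2$ is therefore necessary.

**Example 2 (Orthogonal group).** Spectral balls of angular radius less than $\pi/2$ in $\mathrm{SO}(n)$ are convex [11, 14]. The ball $\{Q:\|Q-I\|\le1\}$ has measure at least $3^{-n^2}$, by the covering argument in the proof of Theorem 1. Thus $v(n,n-1)=e^{-\Theta(n^2)}$. Theorem 1 also gives $v(n,p)=e^{-\Theta(n)}$ for each fixed $p\ge2$.

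### 3.2 Convex Hulls of Spectral Balls

**Theorem 2 (Spectral balls).** The following statements hold.

1. (Small radius) If $0<\rho\le1/\big(1200(\lceil\log_2p\rceil+2)\big)$, then $\overline{\mathrm{conv}}\,\mathcal B_\rho\subseteq\mathcal B_{2\rho}$. The Procrustes objective $\frac12\|X-E\|_F^2$ is geodesically $\frac12$-strongly convex on this hull.
2. (Large radius) If $k=\min\{p,n-p\}\ge2$ and $\rho\ge C/\sqrt{\log k}$, then $\overline{\mathrm{conv}}\,\mathcal B_\rho=\mathcal M$.

Both theorems are proved in Section 4.

### 3.3 Consequences for Riemannian Mirror Descent

Let $f$ be nonconstant, and let $A$ be a set as in the convex parts of [7, Theorems 1 and 2]. Then $A$ is a convex region. By Theorem 1, at least $\frac12e^{cnp}$ uniformly random starts are needed to hit $A$ with probability $1/2$. By Theorem 2, $A$ cannot contain all starts within spectral distance $C/\sqrt{\log k}$ of a minimizer. In the other direction, the convexity hypothesis can hold on a set containing all starts within spectral distance $c/\log p$.

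**Remark 1.** These statements concern one set $A$ that serves a family of starting points. They do not assert that RMD diverges outside $A$. Weaker conditions that compare each point only with a minimizer can hold on much larger sets, as in the eigenvalue problem [2]. Such conditions are not restricted by our theorems.

## 4 Analysis of Convex Regions

### 4.1 Strictly Convex Exhaustions

A *cell* is a nonempty open geodesically convex set $\mathcal U$ equipped with a smooth function $h:\mathcal U\to\mathbb R$. We require that $h$ have compact sublevel sets and be strictly convex along every nonconstant geodesic in $\mathcal U$. A nonempty intersection of finitely many cells is a cell, with the sum of their functions.

**Lemma 1.** Let $A$ be a convex region. Then $\mu(A)=\mu(\operatorname{int}A)$, and every nonempty compact set $K\subset\operatorname{int}A$ lies in a cell $\mathcal U\subset A$.

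*Proof.* Let $X$ be a Lebesgue density point of $A$. Choose a small ball about $X$ in which $A$ has relative measure above $0.9$. For $Y$ close to $X$, the geodesic reflection at $Y$ nearly preserves this ball and its volume element. It therefore maps some point of $A$ in the ball to a point of $A$, and the midpoint $Y$ lies in $A$. Thus $X$ is an interior point, which proves the first claim.

Put $\phi=d(\cdot,\mathcal M\setminus A)$ and $3\epsilon=\min_K\phi$. Let $\chi$ be a smooth probability density on $\mathrm{SO}(n)$, positive at $I$ and supported on rotations that move every point by at most $\epsilon/2$. Define
$$g(X)=\int e^{-\phi(QX)}\chi(Q)\,dQ,\qquad \mathcal U=\{g<e^{-2\epsilon}\},\qquad h=\frac1{e^{-2\epsilon}-g}.$$
Then $g$ is smooth and $K\subset\mathcal U\subset\{\phi\ge\epsilon\}$. By the Cheeger–Gromoll theorem, the last set is geodesically convex, and $g$ is convex along geodesics in it. Only strict convexity remains to be shown.

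Write $\mathfrak{so}(n)=\mathfrak m\oplus\mathfrak h$, where $\mathfrak m$ consists of the generators (1) at $E$ and $\mathfrak h=\mathfrak{so}(n-p)$. Suppose $g$ is affine on a segment $Q_0e^{t\xi}E$ in $\mathcal U$, with $0\ne\xi\in\mathfrak m$. Then each integrand with $\chi(Q)>0$ is affine there. Since $\phi$ is concave, each such integrand is constant.

Consequently, near $Q_0$ the function $F(Q)=\phi(QE)$ is constant along the left-invariant fields in $\mathbb R\xi+\mathfrak h$ and concave along those in $\mathfrak m$. Mollifying by left translations gives smooth approximations $\tilde F$ with the same properties on a fixed connected neighborhood of $Q_0$.

The left-invariant fields annihilating $\tilde F$ there form a subalgebra $\mathfrak l$ containing $\xi$ and $\mathfrak h$. The quadratic form $\eta\mapsto\eta\eta\tilde F$ on $\mathfrak m$ is negative semidefinite and vanishes at $\xi$. Hence $(\xi\eta+\eta\xi)\tilde F=0$, and so $[\xi,\eta]\in\mathfrak l$ for $\eta\in\mathfrak m$. Thus $\mathfrak l\supseteq[\xi,\mathfrak{so}(n)]$.

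Since $\mathfrak{so}(n)=\ker\operatorname{ad}\xi\oplus[\xi,\mathfrak{so}(n)]$, and the first summand normalizes the second, the second generates a nonzero ideal as a subalgebra. The algebra $\mathfrak{so}(n)$ is simple, so every $\tilde F$ is constant on the neighborhood. Then $\phi$ is locally constant at an interior point of $A$, which is impossible for a distance to the boundary. ∎

**Lemma 2.** Let $\mathcal U$ be a cell.

1. The intersection of $\mathcal U$ with the fixed set of a finite group of isometries is connected or empty.
2. Let $\gamma_s$, $s\in[0,1]$, be a continuous family of geodesic segments with endpoints in $\mathcal U$. If $\gamma_0\subset\mathcal U$, then every $\gamma_s\subset\mathcal U$.
3. If $X,Y\in\mathcal U$ and $a\ne0$, then $Ya\ne-Xa$.

*Proof.* (1) Intersecting the translates of $\mathcal U$, we may assume that $\mathcal U$ and $h$ are invariant. On each component of the fixed submanifold in $\mathcal U$, the function $h$ attains a minimum. Its gradient there is fixed by the group, hence tangent to that submanifold, hence zero. But $h$ has only one critical point.

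(2) Let $\ell$ be the maximum of $h$ over all the endpoints. By convexity, $\gamma_s\subset\mathcal U$ if and only if $\gamma_s\subset\{h\le\ell\}$. This condition is both open and closed in $s$.

(3) Take $|a|=1$ and $w=Xa$. The involution $Z\mapsto(I-2ww^\top)Z(I-2aa^\top)$ has fixed set $\{Za=w\}\sqcup\{Za=-w\}$. Apply (1). ∎

### 4.2 Spectral Balls

We first need a matrix Carleson embedding for processes with drift. The dyadic argument and the logarithmic loss are adapted from the theory of matrix paraproducts [9, 16]. Let $W$ be a Brownian motion, let $\mathbb E_s$ denote conditional expectation at time $s$, and put $\mathcal N(u)^2=\mathbb E\int_0^\infty|u_t|^2dt$. All processes are adapted.

**Lemma 3.** Let $J=\lceil\log_2p\rceil$ and $0<\kappa\le1/(J+1)$. Let $\tau$ be a stopping time with $\mathbb E\tau\le p\kappa^2$. Suppose a matrix process $S$ satisfies $\|S_t\|\le\mathbf 1_{t<\tau}$ and
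$$\mathbb E_s\int_s^\infty S_t^\top S_t\,dt\preceq\kappa^2I\qquad\text{for all }s\ge0. \tag{4}$$
If $|g_t|\le\kappa$ and $dg=z\,dW-\frac12S^\top u\,dt$ with $\mathcal N(z),\mathcal N(u)\le\kappa$, then $\mathcal N(Sg)\le2(J+2)\kappa^2$.

*Proof.* Divide $[0,\infty)$ into intervals $I$ of length $2^j\kappa^2$, with left endpoints $t_I$. Let $g^j=g_{t_I}$ on $I$, and let $R_j=\mathcal N(S(g-g^j))<\infty$. Itô's formula and the Cauchy–Schwarz inequality give
$$\sum_I\mathbb E|g_{t_I+s}-g_{t_I}|^2\le\kappa^2+\kappa R_j\qquad(0\le s\le2^j\kappa^2). \tag{5}$$
Integrating in $s$ at $j=0$ gives $R_0^2\le\kappa^2(\kappa^2+\kappa R_0)$, so $R_0\le2\kappa^2$.

On an interval of generation $j+1$, the process $g^j-g^{j+1}$ vanishes on the left half. On the right half it equals the increment of $g$ over the left half. By (4) and (5),
$$R_{j+1}\le R_j+\kappa\sqrt{\kappa^2+\kappa R_j}.$$
Induction yields $R_j\le2(j+1)\kappa^2\le2\kappa$ for $j\le J$. At generation $J$, (4) gives
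$$\mathcal N(Sg^J)^2\le\kappa^4\sum_I\mathbb P(\tau>t_I)\le\kappa^4\Big(1+\frac{\mathbb E\tau}{2^J\kappa^2}\Big)\le2\kappa^4.$$
The claim follows from $\mathcal N(Sg)\le R_J+\mathcal N(Sg^J)$. ∎

*Proof of Theorem 2.* **Small radius.** Put $f(X)=\frac12\|X-E\|_F^2$. Along a geodesic, at any point with $\|X-E\|\le1/3$,
$$f''=\|V\|_F^2-\langle\xi(X-E),V\rangle\ge(1-\sqrt2\,\|X-E\|)\|V\|_F^2\ge\tfrac12\|V\|_F^2. \tag{6}$$
This proves strong convexity once the inclusion is known.

Let $A_0=\mathcal B_\rho$, and let $A_{j+1}$ be the union of the minimizing segments with endpoints in $A_j$. We show by induction that $A_j\subset\mathcal B_{2\rho}$. This suffices: minimizing geodesics between points of $\mathcal B_{2\rho}$ are unique, so the closure of $\bigcup_jA_j$ is geodesically convex.

Assume $A_j\subset\mathcal B_{2\rho}$. By (3), $A_{j+1}\subset\mathcal B_\delta$ with $\delta=6\rho$. We represent a point $X_0\in A_{j+1}$ by a manifold-valued martingale, in the spirit of [10]. Run Brownian motion along a segment through $X_0$ until it reaches an endpoint in $A_j$. Continue along a segment through that endpoint whose ends lie in $A_{j-1}$, and so on. After at most $j+1$ stages the process reaches $A_0$, at a time $\tau$.

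Parametrize the segments with unit Frobenius speed. Then
$$dX=V\,dW+\tfrac12\xi V\,dt,\qquad V=\xi X,\qquad \|\xi_t\|,\|V_t\|\le\mathbf 1_{t<\tau},$$
and $D=X-E$ satisfies $\|D\|\le\delta$. By (6) and Itô's formula, $\mathbb E_s(\tau-s)_+\le2p\delta^2$.

We claim that (4) holds for $S=\xi$ and $S=V$ with $\kappa=10\delta$. It is enough to show that, for the process stopped at any deterministic horizon, these two bounds imply the same bounds with $\kappa^2/2$. Indeed, they hold at horizon zero, and extending the horizon by $\kappa^2/2$ adds at most $\kappa^2/2$. After conditioning, we may take $s=0$.

Fix unit vectors $a\in\mathbb R^p$ and $b\in\mathbb R^n$. Apply Lemma 3 to
$$(g,z,S,u)=(Da,\,Va,\,\xi,\,Va)\quad\text{and}\quad(D^\top b,\,V^\top b,\,V,\,\xi b),$$
noting that $|V^\top b|\le|\xi b|$. Our choice of $\rho$ ensures $2(J+2)\kappa^2\le\delta$, so
$$\mathcal N(\xi Da)\le\delta,\qquad \mathcal N(VD^\top b)\le\delta.$$
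Itô's formula for $|Da|^2$ and $|D^\top b|^2$ now gives
$$\mathcal N(Va)^2\le\delta^2+\delta\,\mathcal N(Va),\qquad \mathcal N(V^\top b)^2\le\delta^2+\delta\kappa.$$
Thus $\mathcal N(Va)\le2\delta$ and $\mathcal N(V^\top b)\le4\delta$. By (2),
$$\mathcal N(\xi b)\le\mathcal N(V^\top b)+\mathcal N(VE^\top b)+\mathcal N(VD^\top b)\le7\delta<\kappa/\sqrt2,$$
which proves the claim. Finally,
$$b^\top D_0a=\mathbb E\,b^\top D_\tau a+\tfrac12\mathbb E\int_0^\tau\langle\xi b,Va\rangle\,dt\le\rho+\tfrac12\kappa^2=\rho+1800\rho^2\le2\rho.$$
This completes the induction.

**Large radius.** Suppose $A=\overline{\mathrm{conv}}\,\mathcal B_\rho\ne\mathcal M$. The set $A$ is invariant under $X\mapsto\operatorname{diag}(R,R')XR^\top$ for $R\in\mathrm O(p)$ and $R'\in\mathrm O(n-p)$. By Lemma 1, any two points of $\operatorname{int}A$ lie in a common cell inside $A$. We derive three properties of $\operatorname{int}A$.

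*(i) If $X\in\operatorname{int}A$, then $a^\top E^\top Xa>0$ for every unit vector $a$.* Put $w=Ea$. If $w^\top Xa=0$, the interior point $Y=(2ww^\top-I)X(2aa^\top-I)$ satisfies $Ya=-Xa$, contradicting Lemma 2(3). Positivity follows because $\operatorname{int}A$ is connected and contains $E$.

*(ii) Rows can be deleted.* Let $r^\top$ be one of the last $n-p$ rows of $X\in\operatorname{int}A$, with $|r|<1$. Let $X'$ be $X$ with that row set to zero. Then $X'(I-rr^\top)^{-1/2}\in\operatorname{int}A$.

To see this for $r\ne0$, negate the row, which gives another interior point. The two frames differ only on $a=r/|r|$. Rotating $Xa$ along the shorter great-circle arc gives a geodesic between them. It minimizes because $Z\mapsto Za$ is 1-Lipschitz into the sphere, by (2). Its midpoint is the stated frame.

*(iii) Suppose $Q=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&T\end{pmatrix}$ is orthogonal, $QE\in\operatorname{int}A$, and $T$ is upper triangular with positive diagonal. Then*
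$$E\Lambda\in\operatorname{int}A,\qquad \Lambda=Q_{11}-Q_{12}(I+T)^{-1}Q_{21}.$$
The map $Q\mapsto\Lambda$ is the Schur complement map studied by Neretin [17]. Split off the last row and column as $Q=\begin{pmatrix}Q'&b\\\ell^\top&t\end{pmatrix}$. Triangularity gives $\ell^\top=(r^\top,0)$ and $t=\sqrt{1-|r|^2}>0$, while orthogonality gives $b=-Q'\ell/t$. Hence
$$\tilde Q:=Q'-\frac{b\ell^\top}{1+t}=Q'(I-\ell\ell^\top)^{-1/2}.$$
This matrix is orthogonal. Its first $p$ columns are the frame produced by (ii), with the zero row omitted. Its other columns are those of $Q'$, so triangularity persists. Moreover, $I+\tilde Q$ is a Schur complement of $I+Q$. Repeating the step proves (iii).

We now choose $T$ using the logarithmic growth of triangular truncation; compare Kahan [8]. Let $L$ be the strictly upper triangular $k\times k$ matrix with
$$L_{ij}=\frac{2\sin(\pi(j-i)/2)}{j-i}\qquad(j>i).$$
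Its symmetric part is Toeplitz with symbol $\frac\pi2\operatorname{sign}\cos\theta$, so it has norm at most $2$. Testing its skew part $K$ on the vector $(e^{\mathrm i\pi j/2}/\sqrt k)_j$ gives
$$\|K\|\ge2\sum_{l<k,\ l\text{ odd}}\frac{1-l/k}{l}\ge\log k-1.$$
Put $t=\pi/\|K\|$ and $\delta=e^{2t}-1$. There is a real unit vector $x$ with $e^{tK}x=-x$, and Duhamel's formula gives $\|e^{tL}-e^{tK}\|\le\delta$. We may assume $k$ is so large that $\delta\le1/40$. Smaller $k$ are covered by increasing $C$, since $\mathcal B_2=\mathcal M$.

Take $T=(1-20\delta)e^{tL}$, with polar decomposition $T=OH$. Then
$$\|O-e^{tK}\|\le2\delta,\qquad 19\delta I\preceq I-H\preceq21\delta I.$$
The matrix $S=(I-H^2)^{1/2}$ has condition number at most $2$. Set
$$Q=\begin{pmatrix}H&-S\\OS&OH\end{pmatrix},$$
and pad its two diagonal blocks by identities to sizes $p$ and $n-p$. This matrix is orthogonal, and $\|QE-E\|^2=2\|I-H\|\le42\delta<\rho^2$ when $C$ is large. Thus (iii) applies, and the nontrivial block of $\Lambda$ is $H+S(O^\top+H)^{-1}S$.

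For $y=S^{-1}(O^\top+H)x$, direct substitution gives
$$(I+\Lambda)y=(I+H)S^{-1}(O^\top+I)x.$$
We have $|(O^\top+I)x|\le2\delta$ and $|(O^\top+H)x|\ge17\delta$. Therefore $|(I+\Lambda)y|\le\frac8{17}|y|$, and $y^\top\Lambda y<0$. This contradicts (i). ∎

### 4.3 Volume

Concentration of measure places nearly antipodal points in any large set. Lemma 2(3), however, excludes only exact coincidences. The next three lemmas bridge this gap when $p$ is small relative to $n$.

In these lemmas, $n$ and $p=2q$ are even and $n\ge2p$. Let $\sigma(X)=J_nXJ_p^{-1}$, where $J_n,J_p$ are the standard complex structures. Its fixed space $\mathbb V$ consists of the complex-linear matrices. The set $\mathcal M_{\mathbb C}=\mathcal M\cap\mathbb V$ is a totally geodesic complex Stiefel manifold. Norms in these lemmas refer to the real matrices.

**Lemma 4.** There is an absolute constant $\beta\in(0,1)$ with the following property. If $\mathcal U$ is a cell, $X,Y\in\mathcal U\cap\mathcal M_{\mathbb C}$, and $X^\top Y$ is symmetric, then $\|X+Y\|_F\ge\beta\sqrt p$.

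*Proof.* Diagonalize the Hermitian matrix $X^*Y$. After unitary changes of basis, the $j$th complex columns of $X$ and $Y$ lie in the $j$th of $q$ orthogonal coordinate planes $\mathbb C^2$. There they equal
$$\big(\pm\sin\tfrac{\theta_j}2,\ \cos\tfrac{\theta_j}2\big),\qquad \theta_1=\max_j\theta_j.$$
By Lemma 2(3), $\theta_1<\pi$. It suffices to bound $\theta_1$ away from $\pi$. Suppose instead that $\theta_1\to\pi$ along a sequence of examples, whose dimensions may vary.

*Step 1: a geodesic from $X$ to $Y$ in $\mathcal U$.* Consider the torus of frames whose $j$th column is a real unit vector in the $j$th plane. It is the fixed set of a finite group, generated by $\sigma$, complex conjugation, and the simultaneous sign changes of the $j$th plane and the $j$th column.

By Lemma 2(1), a path in this torus joins $X$ to $Y$ inside $\mathcal U$. By Lemma 2(3), no column along the path is antipodal to its position in $X$. Join $X$ to each point of the path by moving every column along its shorter arc. Lemma 2(2) shows that the resulting geodesic $\Gamma$ from $X$ to $Y$ lies in $\mathcal U$.

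*Step 2: reduction to one column.* Let $\mathcal S$ be the unit sphere of the first plane, with the induced canonical metric. It is the same three-dimensional manifold in every example. By (1), its nonconstant geodesics are
$$\gamma(t)=e^{\mathrm iwt}(z\cos\lambda t+u\sin\lambda t),\qquad |z|=|u|=1,\quad z^*u=\mathrm iw/\lambda. \tag{7}$$
For $|w|<\pi/2$, let $\lambda\in(\pi/2,\pi)$ solve $\lambda\cot\lambda=-w\cot w$, where $w\cot w=1$ at $w=0$. This family branches off at the conjugate point found in [1]. For these parameters,
$$\gamma(0)^*\gamma(1)=-\frac{(\sin\lambda)/\lambda}{(\sin w)/w}=:\cos\vartheta(w),$$
and $\vartheta(w)$ increases to $\pi$ as $|w|$ increases to $\pi/2$.

A unique unitary map places the endpoints at $(\pm\sin\frac\vartheta2,\cos\frac\vartheta2)$. Call the resulting continuous family $\gamma_w$. The geodesic $\gamma_0$ is a real arc, and $\gamma_w(t)\to(e^{\pm\mathrm i\pi t},0)$ as $w\to\pm\pi/2$.

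Whenever $\vartheta(w)\le\theta_1$, let the first column follow $\gamma_w$. Let the other columns follow the central portion of $\Gamma$ of relative length $\vartheta(w)/\theta_1$. These are geodesics with endpoints on $\Gamma$, and the one with $w=0$ is part of $\Gamma$. By Lemma 2(2), they all lie in $\mathcal U$. Their midpoints agree in every column except the first.

The inner products of $\gamma_w(1/2)$ with the two endpoints are $\zeta$ and $\bar\zeta$, where
$$\zeta=e^{\mathrm iw/2}\big(\cos\tfrac\lambda2+\mathrm i\tfrac w\lambda\sin\tfrac\lambda2\big).$$
Hence $\gamma_w(1/2)=(\mathrm i\sin s(w),\cos s(w))$ for a continuous function $s$ with $s(0)=0$. Since $\operatorname{Im}\zeta$ has the sign of $w$, we have $s(w)\to\pm\pi/2$ as $w\to\pm\pi/2$.

Freeze the other columns at their midpoint values, and multiply the first coordinate by $-\mathrm i$. The slice $\mathcal U_\nu\subset\mathcal S$ of the $\nu$th cell then contains an arc $\{(\sin s,\cos s):|s|\le s_\nu\}$, with $s_\nu\to\pi/2$.

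*Step 3: the limit set.* Let $\mathcal C=\{z\in\mathcal S:d(z,\mathcal U_\nu)\to0\}$. Geodesics shorter than $1/4$ minimize in every Stiefel manifold. Hence $\mathcal C$ contains each such geodesic of $\mathcal S$ whose endpoints lie in $\mathcal C$. It also contains the half circle $\{(\sin s,\cos s):|s|\le\pi/2\}$. Applying Lemma 2(2) to $\gamma_w$ again, now inside the slices, shows that it contains the circle $\{(e^{\mathrm it},0)\}$.

Say that $(\tau,\zeta)$ is *attained* if a smooth curve in $\mathcal C$ starts at $(e^{\mathrm i\tau},0)$ with a velocity whose second coordinate is a positive multiple of $\zeta$. The half circle shows that $(0,1)$ and $(\pi,1)$ are attained.

Join the points of such a curve to $(e^{\mathrm i(\tau+1/5)},0)$ by short geodesics. Differentiating (7) at $w=\lambda=1/2$ shows that the second coordinate of the variation field is a positive multiple of
$$\zeta e^{\mathrm it/2}\sin\big((1/5-t)/2\big),\qquad 0\le t<1/5.$$
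So $(\tau+t,\zeta e^{\mathrm it/2})$ is attained for $0\le t<1/5$, and by iteration for all $t\ge0$. At each of the points $z=\pm(1,0)$, all four directions $\pm1,\pm\mathrm i$ are therefore attained. Together with the two directions along the circle, the corresponding velocities positively span $T_z\mathcal S$.

Fix one of these points $z$. Choose $y^1,\dots,y^6\in\mathcal C$ near $z$ so that the vectors $\mathrm{Exp}_z^{-1}y^j$ positively span $T_z\mathcal S$. Choose a compact sublevel set of $h$ in $\mathcal U_\nu$ containing approximants $y^j_\nu\to y^j$ and an approximant of $z$. Let $z_\nu$ be its point nearest to $z$, so that $z_\nu\to z$.

The short geodesics from $z_\nu$ to $y^j_\nu$ stay in the sublevel set. The first variation formula gives
$$\langle\mathrm{Exp}_{z_\nu}^{-1}z,\ \mathrm{Exp}_{z_\nu}^{-1}y^j_\nu\rangle\le0\qquad(j=1,\dots,6).$$
Positive spanning is an open condition, so $z_\nu=z$ for large $\nu$. Thus $\mathcal U_\nu$ eventually contains both $\pm(1,0)$, contradicting Lemma 2(3). ∎

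**Lemma 5.** Let $0<\theta\le\pi/2$, and let $v$ be the initial velocity of a minimizing geodesic from $X$ to $Z$ on $[0,1]$. Then
$$\Big\|v-\frac\theta{\sin\theta}(Z-X\cos\theta)\Big\|_F\le\frac C{\sin\theta}\,\|X^\top Z-\cos\theta\,I\|_F.$$

*Proof.* We first show that if $X'\in\mathcal M$ and $X^\top X'=0$, then $X\cos t+X'\sin t$ minimizes up to $t=\theta_0:=0.55\pi$. Let $e^{t\xi}X$, $t\in[0,1]$, be any geodesic with the same endpoints. Put $\Omega=X^\top\xi X$ and $B=\xi X-X\Omega$.

The curve $e^{t\xi}Xe^{-t\Omega}$ has Frobenius speed $\|B\|_F$ and lies on the sphere of radius $\sqrt p$. The cosine of the angle between its endpoints is
$$\frac{\cos\theta_0}p\operatorname{tr}e^{-\Omega}\le\cos\theta_0+\frac{|\cos\theta_0|}{2p}\|\Omega\|_F^2.$$
Since $\arccos^2$ is convex and decreasing, $\|B\|_F^2\ge p\theta_0^2-\theta_0|\cot\theta_0|\,\|\Omega\|_F^2$. As $\theta_0|\cot\theta_0|<1/2$, the squared length $\|B\|_F^2+\frac12\|\Omega\|_F^2$ is at least $p\theta_0^2$, as required.

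Now write $Z=XM+X'(I-M^\top M)^{1/2}$, with $M=X^\top Z$ and $X'$ a frame orthogonal to $X$. Put $g(t)=X\cos t\theta+X'\sin t\theta$. Then
$$\|Z-g(1)\|_F\le\frac3{\sin\theta}\|M-\cos\theta\,I\|_F, \tag{8}$$
and $g$ minimizes on $[-\lambda,1+\lambda]$ with $\lambda=1/20$.

Let $u=\dot g(0)$ and $\bar u=\dot g(1)$, and let $w$ be a minimizing velocity from $g(1)$ to $Z$. In the rest of this paragraph, norms are Riemannian. Toponogov's theorem and the triangle inequality give
$$\|v\|\le\|w+\bar u\|,\qquad (1+2\lambda)\|u\|\le\|v+\lambda u\|+\|w-\lambda\bar u\|.$$
Applying Cauchy–Schwarz to the second inequality, expanding, and using the first, we obtain
$$(1+2\lambda)\|u\|^2\le\frac{\|v+\lambda u\|^2}{1+\lambda}+\frac{\|w-\lambda\bar u\|^2}\lambda\le(1+2\lambda)\|u\|^2+\frac{1+\lambda}\lambda\|w\|^2-\frac\lambda{1+\lambda}\|v-u\|^2.$$
Hence $\|v-u\|\le21\,d(Z,g(1))$. Since $u=\frac\theta{\sin\theta}(g(1)-X\cos\theta)$, the claim follows from (2), (3) and (8). ∎

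The next lemma turns pointwise approximation by a cell into continuous approximation, with constants independent of all dimensions.

**Lemma 6.** For every $\eta\in(0,1)$ there is $\delta\in(0,1)$, depending only on $\eta$, with the following property. Let $\mathcal U$ be a cell, let $X_0\in\mathcal U\cap\mathcal M_{\mathbb C}$, and let $Y:\mathbb S^k\to\mathbb V$ be continuous, with
$$\operatorname{dist}_F(Y(s),\mathcal U\cap\mathcal M_{\mathbb C})<\delta\sqrt p,\qquad \|X_0^\top Y(s)\|_F\le\delta\sqrt p\qquad\text{for all }s. \tag{9}$$
Then there is a continuous map $r:\mathbb S^k\to\mathcal U\cap\mathcal M_{\mathbb C}$ with $\|r(s)-Y(s)\|_F\le\eta\sqrt p$.

*Proof.* Replacing $\mathcal U$ by $\mathcal U\cap\sigma\mathcal U$, we may assume that $h$ is $\sigma$-invariant. By compactness, there is a finite set $\mathcal Z\subset\mathcal U\cap\mathcal M_{\mathbb C}$ within distance $\delta\sqrt p$ of every $Y(s)$. Fix $\ell>\max_{\mathcal Z\cup\{X_0\}}h$.

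For $0\le t\le\pi/2-\eta/4$, put $\theta=\pi/2-t$ and
$$P_s(t)=Y(s)\cos\theta+X_0\sin\theta,\qquad\text{so that}\qquad \dot P_s=\frac{Y(s)-P_s\cos\theta}{\sin\theta}.$$
Given $s,t$ and $X\in\mathcal U\cap\mathcal M_{\mathbb C}$, choose $Z\in\mathcal Z$ within $\delta\sqrt p$ of $Y(s)$. By (9),
$$\|X^\top Z-\cos\theta\,I\|_F\le\|X-P_s(t)\|_F+3\delta\sqrt p.$$
Let $v$ be a minimizing velocity from $X$ to $Z$, and put $V=(v+\sigma v)/(2\theta)\in T_X\mathcal M_{\mathbb C}$. Lemma 5 and the convexity of $h$ give
$$\|V-\dot P_s(t)\|_F<C_\eta\big(\|X-P_s(t)\|_F+\delta\sqrt p\big),\qquad \theta\,Dh(X)[V]<\ell-h(X), \tag{10}$$
where $C_\eta$ depends only on $\eta$.

Both conditions are open in all variables and convex in $V$. A partition of unity therefore yields a smooth field $V(X,s,t)$ on $\mathcal U\cap\mathcal M_{\mathbb C}$ satisfying (10). Solve $\dot X=V(X,s,t)$ from $X_0$.

The second inequality keeps the solution in the compact set $\{h\le\ell\}$, so it exists on the whole interval. The first inequality and Grönwall's lemma give $\|X-P_s\|_F\le e^{2C_\eta}\delta\sqrt p$. At the final time, $\|P_s-Y(s)\|_F\le\eta\sqrt p/2$. Take $\delta=\frac12\eta e^{-2C_\eta}$, and let $r(s)$ be the final point. ∎

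*Proof of Theorem 1.* **Lower bound.** Let $\rho$ be the largest radius allowed in Theorem 2(1). The manifold lies in the unit ball of an $np$-dimensional normed space. It is therefore covered by at most $(3/\rho)^{np}$ spectral balls of radius $\rho$ centered on it. These balls have equal measure, so $\mu(\overline{\mathrm{conv}}\,\mathcal B_\rho)\ge(\rho/3)^{np}$.

For the upper bound, Lemma 1 shows that it suffices to bound $\mu(\mathcal U)$ for a cell $\mathcal U$. Both arguments below combine concentration with a topological obstruction, in the tradition of Gromov and Milman [6].

**Upper bound in terms of $p$.** Let $q=\lfloor p/2\rfloor$, and embed $\mathrm U(q)$ in $\mathrm{SO}(p)$. For $X\in\mathcal M$, put $\mathcal P=\{R\in\mathrm U(q):XR\in\mathcal U\}$, and suppose this set is nonempty. Taking $X=E$ by symmetry, the orbit $X\,\mathrm U(q)$ is a component of the fixed set of a finite group. The group is generated by negating the last $n-p$ rows and by conjugating with $\mathrm iI_q$. By Lemma 2(1), $\mathcal P$ is connected.

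For $R_0,R_1,R_2\in\mathcal P$, add the principal arguments of all eigenvalues of $R_0^*R_1$, $R_1^*R_2$ and $R_2^*R_0$. The sum lies in $2\pi\mathbb Z$. It is continuous, because Lemma 2(3) excludes the eigenvalue $-1$. It vanishes when the three points coincide, so it always vanishes.

Let $\omega=e^{2\pi\mathrm i/3}$. For any $R\in\mathrm U(q)$, put $\delta_j=\|R_j-\omega^jR\|_F$, using the norm of complex matrices. Then $\|R_j^*R_{j+1}-\omega I\|_F\le\delta_j+\delta_{j+1}$, with indices modulo $3$. On the unit circle, $|\operatorname{Arg}z-2\pi/3|\le\frac{5\pi}3|z-\omega|$. Summing over the $3q$ eigenvalues gives
$$2\pi q\le\tfrac{10\pi}3\sqrt q\,(\delta_0+\delta_1+\delta_2).$$
Thus the mean of $\operatorname{dist}_F(R,\mathcal P)$ is at least $\sqrt q/5$. By concentration, $\mathcal P$ has measure at most $e^{-q^2/300}$. Averaging over $X$ yields
$$\mu(\mathcal U)\le e^{-\lfloor p/2\rfloor^2/300}. \tag{11}$$

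**Upper bound for small $p/n$.** Take $\eta=\beta/3$ and the corresponding $\delta$ from Lemma 6. Let $\epsilon\in(0,1/2)$ be a sufficiently small absolute constant. We claim that $\mu(\mathcal U)<e^{-\epsilon np}$ whenever $n,p$ are even and $p=2q\le\epsilon n$.

Suppose not. After rotating $\mathcal U$, we may assume that $\mathcal U\cap\mathcal M_{\mathbb C}$ has Haar measure at least $e^{-\epsilon np}$ in $\mathcal M_{\mathbb C}$. Fix $X_0$ in this set. Let $G$ be a centered Gaussian vector in $\mathbb V$ with covariance $(2/n)I$. Then
$$\mathbb E\|G\|_F^2=p,\qquad \mathbb E\|G^\top G-I\|_F^2=\mathbb E\|X_0^\top G\|_F^2=p^2/n\le\epsilon p.$$
The polar factor of $G$ is Haar distributed on $\mathcal M_{\mathbb C}$ and independent of $G^\top G$. It lies within $\|G^\top G-I\|_F$ of $G$. Hence $\Delta(G)=\operatorname{dist}_F(G,\mathcal U\cap\mathcal M_{\mathbb C})$ is at most $\sqrt{2\epsilon p}$ with probability at least $\frac12e^{-\epsilon np}$. Gaussian concentration then gives $\mathbb E\Delta(G)\le5\sqrt{\epsilon p}$.

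If $5\sqrt\epsilon\le\delta/4$, each of the inequalities
$$\Delta(G)\le\tfrac\delta2\sqrt p,\qquad \|X_0^\top G\|_F\le\tfrac\delta2\sqrt p,\qquad \|G\|_F\le2\sqrt p \tag{12}$$
fails with probability at most $e^{-\delta^2np/64}$.

We now use the net argument from Milman's proof of Dvoretzky's theorem [15]. Let $k=q^2$, and put $Y(s)=\sum_{j=0}^ks_jG_j$ for $s\in\mathbb S^k$, with independent copies $G_j$ of $G$. The sphere has a $\delta/8$-net of size at most $(24/\delta)^{p^2}\le(24/\delta)^{\epsilon np}$. For small $\epsilon$, some realization satisfies (12) with $G=Y(s)$ at every net point. Linearity then gives $\sup_s\|Y(s)\|_F\le3\sqrt p$, and (9) follows for every $s$.

Let $r$ be the map from Lemma 6. The map
$$s\mapsto r(s)^\top r(-s)-r(-s)^\top r(s)$$
is odd and takes values in the $q^2$-dimensional space of skew-Hermitian matrices. By the Borsuk–Ulam theorem, it vanishes at some $s$. Since $Y(-s)=-Y(s)$, we have $\|r(s)+r(-s)\|_F\le2\eta\sqrt p<\beta\sqrt p$. This contradicts Lemma 4 and proves the claim.

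**Combining the bounds.** If $p>\epsilon n/2$, then (11) proves the theorem. Otherwise, fix one column if $p$ is odd, and restrict the remaining $p'$ columns to an orthogonal subspace of even dimension $n'\ge n-2$. This gives a totally geodesic copy of $\mathrm{St}(n',p')$ with $p'\le\epsilon n'$.

Distances in this copy agree with those in $\mathcal M$. Indeed, by (3), a minimizing geodesic leaves the fixed column fixed. By (1), it moves the other columns within a subspace of dimension at most $2p'\le n'$. That subspace can be mapped orthogonally into the chosen one without moving the endpoints or the fixed column.

Consequently, every rotation of $\mathcal U$ meets the copy in a cell or in the empty set. Averaging the claim over rotations gives $\mu(\mathcal U)\le e^{-\epsilon n'p'}\le e^{-cnp}$. ∎

## 5 Conclusion

On the Stiefel manifold with $p\ge2$, a region on which the convex guarantees of RMD apply contains at most an $e^{-cnp}$ fraction of the starting points. As a bound on convex regions, this exponent has the correct order for fixed $p$ and for the orthogonal group, and is within a factor $O(\log\log p)$ in general. When $p$ and $n-p$ both grow, no fixed accuracy in spectral norm guarantees a start inside such a region.

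Some quantitative questions remain open. We do not know whether the factor $\log\log p$ is necessary. For $n\ge2p$, the critical spectral radius is only located between $c/\log p$ and $C/\sqrt{\log p}$. Finally, although (11) is explicit, the constant $c$ in Theorem 1 is not, because Lemma 4 uses a compactness argument.

## References

[1] P.-A. Absil and S. Mataigne. The ultimate upper bound on the injectivity radius of the Stiefel manifold. arXiv:2403.02079, 2024.

[2] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent. *J. Optim. Theory Appl.*, 203, 2024.

[3] R. L. Bishop and B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.*, 145, 1969.

[4] J. Cheeger and D. Gromoll. On the structure of complete manifolds of nonnegative curvature. *Ann. of Math.*, 96, 1972.

[5] A. Edelman, T. A. Arias and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 20, 1998.

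[6] M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 1983.

[7] J. Jiang, L. Shi and J. Tan. Mirror descent on Riemannian manifolds. arXiv:2603.17527, 2026.

[8] W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.*, 39, 1973.

[9] N. H. Katz. Matrix valued paraproducts. *J. Fourier Anal. Appl.*, 3, 1997.

[10] W. S. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.*, 61, 1990.

[11] G. Larotonda. Short curves in homogeneous spaces of the unitary group for unitarily invariant norms. arXiv:2610.31535, 2026.

[12] A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. arXiv:2103.15189, 2021.

[13] E. S. Meckes and M. W. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 18, 2013.

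[14] M. Miglioli. Geometry of infinite dimensional unitary groups: convexity and fixed points. arXiv:2203.06315, 2022.

[15] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Lecture Notes in Mathematics 1200, Springer, 1986.

[16] F. Nazarov, G. Pisier, S. Treil and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.*, 542, 2002.

[17] Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Math. J.*, 114, 2002.

[18] J. Stoye, S. Mataigne, P.-A. Absil and R. Zimmermann. Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold. arXiv:2511.01563, 2025.

[19] Z. Wen and W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 142, 2013.

[20] S.-T. Yau. Non-existence of continuous convex functions on certain Riemannian manifolds. *Math. Ann.*, 207, 1974.

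[21] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016.
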